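\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\bF}{\mathbf F}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Rank}{Rank}

\begin{document}

\title{Exact controllability and minimal norm controls for finite populations of linear mean-field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
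\maketitle

\begin{abstract}
We ask whether exact controllability of a linear mean-field stochastic differential equation (MF-SDE) with constant coefficients passes to the population of $N$ particles that it describes. The particles start from a common deterministic point, are controlled centrally, and must each reach their own copy of a square-integrable target. We give a necessary and sufficient algebraic condition for this. It is the same for all $N\ge2$ and all horizons, and is strictly stronger than the mean-field condition. For an exactly controllable MF-SDE and a sufficiently large energy budget, the best worst-case mean-square terminal error is either zero, or between multiples of $N^{-5}$ and $N^{-1}$, or has logarithm of order $-N^\alpha$ for a rational $\alpha\in(0,1]$. Every such $\alpha$ occurs. In the first case, the minimal norm controls under the exact constraint converge strongly to the mean-field minimal norm control. In the third, those with terminal tolerance $\delta_N\to0$ converge to it for all data if and only if $\log(1/\delta_N)=o(N^\alpha)$.
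\end{abstract}

\noindent{\bf Keywords:} mean-field control system, finite population, exact controllability, minimal norm control, mean-field limit

\medskip
\noindent{\bf AMS 2020 subject classification:} 60H10, 93B05, 93E20, 49N80

\section{Introduction}

We consider the controlled mean-field stochastic differential equation (MF-SDE)
\begin{equation}\label{mf}
\begin{aligned}
\mathrm dx={}&\big[A(x-\E x)+\h A\,\E x+B(u-\E u)+\h B\,\E u\big]\rd t\\
&+\big[C(x-\E x)+\h C\,\E x+D(u-\E u)+\h D\,\E u\big]\rd W,\qquad t\in[0,T],
\end{aligned}
\end{equation}
where $W$ is a scalar Brownian motion, $A,\h A,C,\h C\in\R^{n\times n}$ and $B,\h B,D,\h D\in\R^{n\times m}$. This equation is the idealization of the population
\begin{equation}\label{pop}
\mathrm dx_i=\big[A\wt x_i+\h A\bar x+B\wt u_i+\h B\bar u\big]\rd t
+\big[C\wt x_i+\h C\bar x+D\wt u_i+\h D\bar u\big]\rd W_i,\qquad 1\le i\le N.
\end{equation}
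Here the $W_i$ are independent, $\bar x=\frac1N\sum_ix_i$ and $\wt x_i=x_i-\bar x$. Each $u_i$ may use the past of all $N$ Brownian motions. Given $x_0\in\R^n$, a square-integrable target $\xi=\xi(W)$ and a tolerance $\delta\ge0$, the minimal norm problem of the population reads as follows.

\medskip\noindent
{\bf Problem (NP)$_{N,\delta}$.} Minimize $\frac1N\sum_i\E\int_0^T|u_i|^2\rd t$ subject to $x_1(0)=\dots=x_N(0)=x_0$ and
\[
\frac1N\sum_{i=1}^N\E\big|x_i(T)-\xi(W_i)\big|^2\le\delta .
\]

For \eqref{mf} itself, feasibility and optimality are well understood. Following the work of Peng \cite{Peng} on SDEs, exact controllability was studied in \cite{Goreac14,Yu,GLZ,SYZ}. An, Gao and Wang \cite{AGW} showed that it always requires $\Rank D=\Rank\h D=n$. They also represented the minimal norm control $u^*$ from $x_0$ to $\xi$ by two Riccati equations. These results leave open whether the population \eqref{pop} can be steered, and whether $u^*$ describes the cheapest way to steer it.

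The existing limit theory does not settle these questions. Lacker \cite{Lacker} treats problems without terminal constraints. Hern\'andez and Tangpi \cite{HT} prove a particle approximation for mean-field Schr\"odinger problems, in which the terminal laws are prescribed and the noise is uniformly elliptic. For fixed $N$, one may apply the classification of L\"u and Wang \cite{LW} to \eqref{pop}. It decides null controllability from all initial configurations. However, its notion of exact controllability allows every target to depend on all the Brownian motions, and never holds for \eqref{pop} when $N\ge2$. It also does not address the dependence on $N$.

In fact, exact controllability can be lost in the passage to the population. The explicit problem solved in \cite[Example 4.12]{AGW} is infeasible for every $N$ when $\delta=0$; see Example \ref{ex-agw}.

Our results are expressed by four algebraic conditions (H1)--(H4), stated in Section \ref{sec-back}. It is known that \eqref{mf} is exactly controllable if and only if (H1) and (H2) hold. Conditions (H3) and (H4) come from the population. The first main result, Theorem \ref{thm-exact}, states that for any $N\ge2$ and $T>0$,
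\[
\text{(NP)}_{N,0}\text{ is feasible for all }(x_0,\xi)
\quad\Longleftrightarrow\quad\text{(H1), (H3) and (H4) hold.}
\]

The second and third main results, Theorems \ref{thm-acc} and \ref{thm-conv}, describe the limit $N\to\infty$. Suppose that \eqref{mf} is exactly controllable. Let $e_N$ be the best terminal error for the worst data of norm at most one, under a sufficiently large energy budget. The last column below lists tolerances $\delta_N\to0$ for which the solutions of (NP)$_{N,\delta_N}$ converge strongly to independent copies of $u^*$, for all data.
\begin{center}
\begin{tabular}{l|l|l}
Coefficients & Best error & Convergence to $u^*$\\ \hline
(H3) fails & $N^{-5}\lesssim e_N\lesssim N^{-1}$ & if $N\delta_N\to\infty$\\
(H3) holds, (H4) fails & $\log(1/e_N)\asymp N^\alpha$ & iff $\log(1/\delta_N)=o(N^\alpha)$\\
(H3) and (H4) hold & $e_N=0$ & always, even for $\delta_N=0$
\end{tabular}
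\end{center}
The possible exponents $\alpha$ are exactly the rationals in $(0,1]$. In the second row we also identify the leading constant in the limit of large budgets. One consequence is a gap: if the error is $o(N^{-5})$, then with a large enough budget it is smaller than every power of $1/N$. The exact power in the first row is not determined here.

The proofs have three parts.
\begin{enumerate}
\item[(i)] Under (H3), we decouple the particles up to a common drift. This drift is cancelled through the diffusion control on dyadic intervals, and the noise so created is cancelled through the drift control. If (H3) fails, we use an adjoint process in which each particle is driven by the noise of the others.
\item[(ii)] By symmetry, mean-square decay of the population reduces to two matrix inequalities in which $N$ enters only through the parameter $1/N$. Real algebraic geometry then gives $\alpha$.
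\item[(iii)] Finitely many rounds of mean-field null control make the state smaller than any given power of $1/N$. After that, a fast feedback can be used at bounded energy.
\end{enumerate}
Several tools are borrowed. The backward transformation and the test targets for the rank condition come from \cite{AGW}. Adjoint processes confined to a subspace go back to \cite{BQT,Goreac08}. Semialgebraic bounds for feedback gains, as functions of the decay rate, are used in \cite{LW}.

Section \ref{sec-pre} contains the definitions and the four conditions. Section \ref{sec-exact} proves the criterion for exact controllability. Section \ref{sec-acc} treats the terminal error. Section \ref{sec-conv} proves the convergence of minimal norm controls and gives examples.

\section{Preliminaries}\label{sec-pre}

\subsection{Notation}

A \emph{configuration} is a family $a=(a_1,\dots,a_N)$ of vectors. We put
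\[
\bar a=\frac1N\sum_ia_i,\qquad \wt a_i=a_i-\bar a,\qquad
\langle a,b\rangle_N=\frac1N\sum_i\langle a_i,b_i\rangle ,
\]
so that $|a|_N^2=|\wt a|_N^2+|\bar a|^2$. A single vector is identified with the constant configuration. For a pair of matrices $H,\h H$, we write
\[
(\mathbf Ha)_i=H\wt a_i+\h H\bar a,\qquad \Delta H=\h H-H .
\]
The norm of $\mathbf H$ is at most $\max(|H|,|\h H|)$. Its adjoint and its exponential correspond to the transposes and the exponentials of $H$ and $\h H$.

Controls for \eqref{mf} are square-integrable and adapted to the augmented filtration of $W$. Controls for \eqref{pop} are square-integrable and adapted to the augmented filtration $\{\mathcal F^N_t\}$ of $(W_1,\dots,W_N)$. A \emph{target} is a square-integrable $\R^n$-valued function of $W|_{[0,T]}$.

We write $\|\cdot\|$ for the $L^2$ norm, over $\Omega$ for a random variable and over time and $\Omega$ for a process. For configurations it is computed with $|\cdot|_N$. The map $\iota f=(f(W_1),\dots,f(W_N))$, which forms independent copies of a variable or process $f(W)$, is then an isometry.

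Unless stated otherwise, the positive constants $c$ and $\cC$ may depend on the coefficients and the horizon, but not on $N$.

\subsection{Controllability and minimal norm problems for populations}

\begin{definition}
System \eqref{mf} is \emph{exactly controllable} on $[0,T]$ if, for each $x_0\in\R^n$ and each target $\xi$, some control steers $x_0$ to $\xi$. The population \eqref{pop} is \emph{exactly controllable} on $[0,T]$ if, for each such pair, some control steers the constant configuration $x_0$ to $\iota\xi$. Its \emph{best error} with budget $M\in(0,\infty)$ is
\[
e_N(M)=\sup_{|x_0|^2+\|\xi\|^2\le1}\ \inf_{\|u\|^2\le M}\|x(T)-\iota\xi\|^2 .
\]
\end{definition}

The feasible set of (NP)$_{N,\delta}$ is closed and convex, so there is a unique minimizer when it is nonempty. If either system is exactly controllable, its exact control of minimal norm is a bounded linear function of $(x_0,\xi)$, by the closed graph theorem.

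\begin{definition}
Let \eqref{mf} be exactly controllable on $[0,T]$, and denote by $u^*$ its minimal norm control from $x_0$ to $\xi$. A sequence $\delta_N\ge0$ with $\delta_N\to0$ is \emph{consistent} if, for every $(x_0,\xi)$, Problem (NP)$_{N,\delta_N}$ is feasible for all large $N$ and its minimizer $u^N$ satisfies $\|u^N-\iota u^*\|\to0$.
\end{definition}

\subsection{The backward form and the algebraic conditions}\label{sec-back}

The first condition is
\begin{equation}
\Rank D=\Rank\h D=n. \tag{H1}
\end{equation}
The other three are defined under (H1). Let $r=m-n$ and $D^\dagger=D^\top(DD^\top)^{-1}$, and let the columns of $U\in\R^{m\times r}$ be an orthonormal basis of $\Ker D$. Put
\[
F=A-BD^\dagger C,\qquad K=BD^\dagger,\qquad L=BU,
\]
and define $\h U,\h F,\h K,\h L$ in the same way from the hatted matrices. As in \cite[Section 4.1]{AGW}, set $z=\mathbf Cx+\mathbf Du$ and $v=\mathbf U^\top u$. Then
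\begin{equation}\label{u-w}
u=\mathbf D^\dagger(z-\mathbf Cx)+\mathbf Uv,
\end{equation}
and \eqref{pop} is equivalent to
\begin{equation}\label{back}
\mathrm dx_i=(\bF x+\bK z+\bL v)_i\rd t+z_i\rd W_i ,
\end{equation}
with the free control $w=(z,v)$. The same formulas, with expectations in place of averages, transform \eqref{mf}. By Gronwall's inequality,
\begin{equation}\label{equiv}
\sup_t\|x(t)\|+\|u\|+\|w\|\le\cC\big(\|x(0)\|+\min(\|u\|,\|w\|)\big).
\end{equation}

We need five subspaces of $\R^n$. Let
\[
S=\Ran L+\Ran\h L,\qquad S_0=\Ran L\cap\Ran\h L .
\]
Let $V$ be the smallest subspace that contains $\Ran L$ and is invariant under $F$ and $K$. Let $(R,\h R)$ be the smallest pair of subspaces such that
\begin{equation}\label{RR}
\Ran L+FR+K(R\cap\h R)\subseteq R,\qquad
\Ran\h L+\h F\h R+\h K(R\cap\h R)\subseteq\h R .
\end{equation}
This pair is found by iterating the left-hand sides from $(\{0\},\{0\})$ at most $2n$ times. Since $(V,\R^n)$ satisfies \eqref{RR}, we have $R\subseteq V$. If the hatted and unhatted matrices coincide, then $R=\h R=V$. The remaining conditions are
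\begin{gather}
\sum_{k=0}^{n-1}\h F^k\big(\Ran\h L+\h KV\big)=\R^n, \tag{H2}\\
\Ran\Delta K\subseteq S\quad\text{and}\quad\Ran\Delta F\subseteq S+\h KS_0, \tag{H3}\\
\h R=\R^n. \tag{H4}
\end{gather}

We use the following known facts about \eqref{mf}.

\begin{proposition}\label{known}
For any $T>0$, system \eqref{mf} is exactly controllable on $[0,T]$ if and only if {\rm(H1)} and {\rm(H2)} hold. In this case, let $x^*$ be the optimal state from $x_0$ to the target $0$. For each $t<T$, the linear map $x_0\mapsto\E x^*(t)$ is invertible.
\end{proposition}

\begin{proof}
The first assertion combines \cite[Theorem 3.2 and Proposition 4.1]{AGW} with \cite[Theorem 2.11]{SYZ}; see also \cite{Yu}. For the target $0$, \cite[Lemma 4.4 and Corollary 4.8]{AGW} give $\E x^*(t)=P(t)Y(t)P(0)^{-1}x_0$. Here $Y$ is the fundamental matrix of a linear ODE, and $P$ is a component of the solution of an autonomous Riccati system with zero data at $T$. By \cite[Theorem 4.7]{AGW}, applied with horizon $T-t$, the matrix $P(t)$ is invertible.
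\end{proof}

\begin{remark}\label{linear}
Suppose that a control for \eqref{back} on $[0,\tau]$ depends linearly on the initial configuration $a$, which ranges over a subspace. Using the Brownian increments after time $s$, we may apply it on $[s,s+\tau]$ to a square-integrable $\mathcal F^N_s$-measurable configuration in that subspace. By independence, its mean-square estimates remain valid.

Exact null controls can be chosen linear in $a$, by taking the least norm. Likewise, if $\inf_w\|x(\tau)\|^2\le\rho|a|_N^2$ for all such $a$ and $\rho'>\rho$, then a linear choice achieves $\rho'|a|_N^2$. Indeed, the minimizer of $\epsilon\|w\|^2+\|x(\tau)\|^2$ is linear in $a$. The minimal values are quadratic forms in finite dimension, and they decrease to the infimum as $\epsilon\downarrow0$. The same holds if $w$ is restricted to a closed subspace of controls.
\end{remark}

The next lemma spreads an impulse at time $s$ over a nearby interval. Its proof is the usual scaling argument for fast controls; cf.\ \cite{Seidman}.

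\begin{lemma}\label{moment}
Let $I$ be an interval of length $\tau\in(0,T]$, and let $\operatorname{dist}(s,I)\le8\tau$. There is a real function $\phi_{I,s}(t)$, continuous in $(s,t)$ and independent of $N$, such that
\[
\int_I\phi_{I,s}(t)e^{-t\bF}\rd t=e^{-s\bF},\qquad |\phi_{I,s}|\le\cC/\tau\ \text{ on }I .
\]
\end{lemma}

\begin{proof}
By translation, assume $I=[0,\tau]$. Let $G=\operatorname{diag}(F,\h F)$, and let $p_\tau$ be the characteristic polynomial of $-\tau G$. Every entry of $t\mapsto e^{-t\tau G}$ solves $p_\tau(\mathrm d/\mathrm dt)f=0$. Let $f_\tau(t)\in\R^{2n}$ list the basis of solutions whose Wronskian matrix at $0$ is the identity. It is continuous in $(\tau,t)\in[0,T]\times\R$. Hence the Gram matrix $H_\tau=\int_0^1f_\tau f_\tau^\top\rd t$ has a bounded inverse for $\tau\in[0,T]$. Take
\[
\phi_{I,s}(t)=\tau^{-1}f_\tau(t/\tau)^\top H_\tau^{-1}f_\tau(s/\tau).
\]
Then $\int_I\phi_{I,s}(t)f_\tau(t/\tau)\rd t=f_\tau(s/\tau)$, which proves the assertion.
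\end{proof}

\section{An equivalent algebraic condition for exact controllability}\label{sec-exact}

In the four lemmas of this section we assume (H1) and work with \eqref{back}. The first two construct controls.

\begin{lemma}\label{null}
For each $\tau>0$ there is $\cC_\tau$ with the following property. For every $N\ge1$ and every configuration $a$ with all $\wt a_i\in R$ and $\bar a\in\h R$, some control with all $z_i\in V$ and $\|w\|\le\cC_\tau|a|_N$ steers $a$ to $0$ in time $\tau$.
\end{lemma}

\begin{proof}
Only controls with $z_i\in V$ are used in this proof. Let $R'$ be the set of $q\in R$ such that, for each $\tau>0$, all configurations $(\theta_iq)_i$ with $\sum_i\theta_i=0$ can be steered to $0$ in time $\tau$ with $\|w\|\le\cC_{\tau,q}|\theta|_N$, for all $N$. Define $\h R'\subseteq\h R$ in the same way, using constant $\theta$. These are subspaces. By expansion in bases, the conclusion holds on
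\[
\mathcal X'=\{a:\wt a_i\in R'\text{ for all }i,\ \bar a\in\h R'\}.
\]
It therefore suffices to show that $(R',\h R')$ satisfies \eqref{RR}.

Let $q\in R'$ and $0\le s\le\tau/2$. With zero control, $(\theta_ie^{-sF}q)_i$ reaches $(\theta_iq)_i$ at time $s$. It can then be steered to $0$ by time $\tau$. The vector $Fq$ is a finite linear combination of the vectors $e^{-sF}q$. Thus $FR'\subseteq R'$. Similarly $\h F\h R'\subseteq\h R'$, so $\mathcal X'$ is invariant under $\bF$.

Now let $a=\bK p+\bL b$, where all $p_i\in R'\cap\h R'\subseteq V$. On $I=[0,\tau/2]$, use $(z,v)=-\phi_{I,0}\,(p,b)$. By Lemma \ref{moment}, the drift cancels the free motion of $a$, and
\[
x(\tau/2)=\int_Ie^{(\tau/2-t)\bF}(z_i\rd W_i)_i .
\]
This configuration belongs to $\mathcal X'$ and has norm at most $\cC_\tau|p|_N$. By Remark \ref{linear}, it can be steered to $0$ on $[\tau/2,\tau]$ with a uniform bound. Finally, take $(p_i,b_i)=\theta_i(p_0,b_0)$, first with $\sum_i\theta_i=0$ and then with constant $\theta$. This gives the remaining inclusions in \eqref{RR}.
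\end{proof}

\begin{lemma}\label{terminal}
Assume {\rm(H3)}. For each target $\xi$ there is $a_\xi\in\R^n$ such that, for every $N$, some control steers $a_\xi$ to $\iota\xi$ in time $T$, with $|a_\xi|+\|w\|\le\cC\|\xi\|$.
\end{lemma}

\begin{proof}
{\bf Step 1: Decoupling up to a common drift.}
By (H3), there are matrices $M_1,\h M_1,M_2,\h M_2$ and $J$, with $\Ran J\subseteq S_0$, such that
\[
K_0:=K+LM_1=\h K+\h L\h M_1,\qquad F_0:=F+LM_2=\h F+\h L\h M_2-\h KJ .
\]
Let $(X_i,Z_i)$ solve the backward SDE
\[
\mathrm dX_i=(F_0X_i+K_0Z_i)\rd t+Z_i\rd W_i,\qquad X_i(T)=\xi(W_i),
\]
in the filtration of $W_i$. The $X_i(0)$ equal one deterministic vector $X^0$, and $|X^0|+\|X\|+\|Z\|\le\cC\|\xi\|$. For $v=\mathbf M_1Z+\mathbf M_2X$, we have
\[
(\bF X+\bK Z+\bL v)_i=F_0X_i+K_0Z_i+\h KJ\bar X .
\]
Put $a_\xi=X^0-\int_0^Te^{-s\h F}\h KJX^0\rd s$. The control $(Z,v)$ then steers $a_\xi$ to $\iota\xi+g$, where
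\[
g=\int_0^Te^{(T-s)\h F}\h KJ\big(\bar X(s)-X^0\big)\rd s .
\]
It remains to steer $0$ to the constant configuration $-g$.

{\bf Step 2: Dyadic decomposition.}
Let $t_k=T(1-2^{-k})$. For $k\ge1$, set
\[
Y_k(s)=\bar X(s\wedge t_k)-\bar X(s\wedge t_{k-1}),\qquad \mu_k=\sup_s|Y_k(s)| .
\]
The whole path $Y_k$ is $\mathcal F^N_{t_k}$-measurable. By the inequalities of Jensen and Doob,
\begin{equation}\label{osc}
\sum_k\E\mu_k^2\le\cC(\|X\|^2+\|Z\|^2)\le\cC\|\xi\|^2 .
\end{equation}
Moreover, $g=\sum_kg_k$ in $L^2$, where $g_k=\int_{t_{k-1}}^Te^{(T-s)\h F}\h KJY_k(s)\rd s$.

{\bf Step 3: Cancellation of $g_k$.}
Divide $[t_k,t_{k+1}]$ into its first half $I$ and its second half $I'$. Both have length $\tau=(T-t_{k-1})/8$. On $I$, take $v=0$ and
\[
z_i(t)=\zeta(t):=-\int_{t_{k-1}}^T\phi_{I,s}(t)JY_k(s)\rd s\quad\text{for all }i.
\]
This control is adapted, takes values in $S_0$, and satisfies $|\zeta|\le\cC\mu_k$. By Lemma \ref{moment}, its drift contributes $-g_k$ to $x(T)$. Its noise contributes
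\begin{equation}\label{noise}
\int_Ie^{(T-s)\bF}\big(\zeta(s)\rd W_i(s)\big)_i .
\end{equation}
For $t\in I'$, put $f_i(t)=-\int_I\phi_{I',s}(t)\zeta(s)\rd W_i(s)$. All $f_i$ lie in $S_0$, so $\wt f_i\in\Ran L$ and $\bar f\in\Ran\h L$. Thus $f=\bL v$ for an adapted $v$ with $|v|_N\le\cC|f|_N$. Use this $v$, with $z=0$, on $I'$. By the stochastic Fubini theorem and Lemma \ref{moment}, it cancels \eqref{noise}.

Since $\E|f_i(t)|^2\le\cC\tau^{-1}\E\mu_k^2$, the energy spent on $I\cup I'$ is at most $\cC\,\E\mu_k^2$. The controls for different $k$ have disjoint supports. By \eqref{osc}, their sum has norm at most $\cC\|\xi\|$, and it steers $0$ to $-g$.
\end{proof}

The next two lemmas give obstructions. Consider a configuration-valued process
\begin{equation}\label{adj}
\mathrm dy=-\bF^\top y\rd t+\sum_{j=1}^N\zeta^j\rd W_j,
\qquad \zeta^j_j=g_j,\quad g:=-\bK^\top y,
\end{equation}
where each $\zeta^j$ is an adapted square-integrable configuration. For every trajectory of \eqref{back}, It\^o's formula gives
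\begin{equation}\label{dual}
\E\langle x(T),y(T)\rangle_N-\langle x(0),y(0)\rangle_N=\E\int_0^T\langle v,\bL^\top y\rangle_N\rd t .
\end{equation}
For $N\ge2$ and two vectors $p,\h p$, define the configuration $\Gamma_j(p,\h p)$ by
\[
\Gamma_j(p,\h p)_j=\h p+p,\qquad \Gamma_j(p,\h p)_i=\h p-\frac p{N-1}\quad(i\ne j).
\]
Its average is $\h p$, its centered entries are multiples of $p$, and
\begin{equation}\label{Gamma}
|\Gamma_j(p,\h p)|_N^2=|\h p|^2+\frac{|p|^2}{N-1}.
\end{equation}

\begin{lemma}\label{obs-null}
Suppose that {\rm(H4)} fails, and let $q\in\h R^\perp$ be a unit vector. There is $\cC$, independent of $N\ge2$ and $T>0$, such that every trajectory with $x(0)=q$ satisfies $\|x(T)\|^2\ge e^{-\cC NT}$.
\end{lemma}

\begin{proof}
Let $\mathcal Y=\{y:\wt y_i\in R^\perp\text{ for all }i,\ \bar y\in\h R^\perp\}$. By \eqref{RR}, this space is invariant under $\bF^\top$ and is annihilated by $\bL^\top$. For $y\in\mathcal Y$, each $g_j$ lies in $(R\cap\h R)^\perp=R^\perp+\h R^\perp$. On this sum, fix linear maps $Q$ into $R^\perp$ and $\h Q$ into $\h R^\perp$ such that $Q+\h Q$ is the identity.

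With $\zeta^j=\Gamma_j(Qg_j,\h Qg_j)$, equation \eqref{adj} is a linear SDE on $\mathcal Y$. Start it at $y(0)=q$. By \eqref{Gamma}, $\sum_j|\zeta^j|_N^2\le\cC N|y|_N^2$, so $\|y(T)\|^2\le e^{\cC NT}$. Now \eqref{dual} gives $1\le\|x(T)\|\,\|y(T)\|$.
\end{proof}

\begin{lemma}\label{obs-term}
Suppose that {\rm(H3)} fails. There are $c,\cC$ with the following property. For $N\ge2$ and $0<h\le c/N$, there is a target $\xi$ with $\|\xi\|=1$ such that every trajectory satisfies
\begin{equation}\label{trade}
1\le\cC\big(N^2h\,\|w\|^2+Nh^{-2}\,\|x(T)-\iota\xi\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
There is a unit vector $q\in S^\perp$ for which one of the following holds:
\begin{itemize}
\item[(a)] $\Delta K^\top q\ne0$;
\item[(b)] $K^\top q=\h K^\top q\in S_0^\perp$ and $\Delta F^\top q\ne0$.
\end{itemize}
Case (a) arises when the first inclusion in (H3) fails. Case (b) arises when only the second one fails.

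{\bf Step 1: The adjoint process.}
We have $S_0^\perp=\Ker L^\top+\Ker\h L^\top$. Split the identity on $S_0^\perp$ along this sum, and set $Q=I$, $\h Q=0$ on $S_0$. This gives matrices with
\[
Q+\h Q=I,\qquad \h L^\top\h Q=0,\qquad L^\top Q=0\ \text{ on }S_0^\perp .
\]
Let $t_0=T-h$ and $y=0$ on $[0,t_0]$. On $[t_0,T]$, solve \eqref{adj} with
\[
\zeta^j=\Gamma_j(-q,q)+\Gamma_j(Qg_j,\h Qg_j).
\]
By \eqref{Gamma}, $\frac{\mathrm d}{\mathrm dt}\|y(t)\|^2\le\cC N(1+\|y(t)\|^2)$. Hence $\|y(t)\|^2\le\cC Nh$ when $Nh\le1$.

{\bf Step 2: Estimate of $\bL^\top y$.}
Write $y=y^0+y^1+y^2$. Here $y^0$ and $y^1$ are the stochastic integrals of the first and second terms of $\zeta^j$, summed over $j$, and $y^2=-\int_{t_0}^\cdot\bF^\top y\rd t$. Then
\[
\|y^1(t)\|^2\le\cC N^2h^2,\qquad \|y^2(t)\|^2\le\cC Nh^3 .
\]
All entries of $y^0$ are multiples of $q$, so $\bL^\top y^0=0$. Also, $\bL^\top\Gamma_j(Qg_j,\h Qg_j)=\Gamma_j(L^\top Qg_j,0)$. By \eqref{Gamma},
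\[
\|\bL^\top y^1(t)\|^2\le2\int_{t_0}^t\|L^\top Qg(s)\|^2\rd s .
\]
The integrand is at most $\cC Nh$. In case (b), the entries of $\bK^\top y^0$ lie in $S_0^\perp$. Only $y^1+y^2$ then contributes, and the integrand is at most $\cC N^2h^2$. Integrating in time gives
\begin{equation}\label{Ly}
\|\bL^\top y\|^2\le\cC Nh^3\ \text{ in case (a)},\qquad
\|\bL^\top y\|^2\le\cC N^2h^4\ \text{ in case (b)}.
\end{equation}

{\bf Step 3: The target.}
Let $\eta=\E[y_i\,|\,W_i]$ and $b=\E[\bar y\,|\,W_i]$, where we condition on the whole path of $W_i$. This removes the integrals against $W_j$ for $j\ne i$. With $\gamma=-K^\top\eta-\Delta K^\top b$, we obtain
\[
\mathrm d\eta=-(F^\top\eta+\Delta F^\top b)\rd t+\gamma\rd W_i,\qquad
\mathrm db=-\h F^\top b\rd t+(q+\h Q\gamma)\rd W_i,
\]
and $\eta(t_0)=b(t_0)=0$. This system is closed and its coefficients do not depend on $i$ or $N$. Thus $\eta(T)$ is one fixed functional of the Brownian path.

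Put $\beta(t)=W_i(t)-W_i(t_0)$ and $\rho(t)=\|\eta(t)\|^2+\|b(t)-q\beta(t)\|^2$. The equations imply
\[
\rho(t)\le\cC\big(|\Delta K^\top q|^2h^2+h^3\big)+\cC\int_{t_0}^t\rho(s)\rd s .
\]
Hence $\sup\rho$ is $O(h^2)$ in case (a) and $O(h^3)$ in case (b). The first equation also gives
\[
\Big\|\eta(T)+\Delta K^\top q\int_{t_0}^T\beta\rd W_i+\Delta F^\top q\int_{t_0}^T\beta\rd t\Big\|^2\le\cC h\sup\rho .
\]
The two integrals have second moments $h^2/2$ and $h^3/3$. For small $h$, it follows that $\|\eta(T)\|^2\ge ch^2$ in case (a), and $\|\eta(T)\|^2\ge ch^3$ in case (b).

Take $\xi=\eta(T)/\|\eta(T)\|$, read as a functional of $W$. By \eqref{dual},
\[
\|\eta(T)\|=\E\langle\iota\xi,y(T)\rangle_N
\le\|w\|\,\|\bL^\top y\|+\|x(T)-\iota\xi\|\,\|y(T)\| .
\]
Squaring and using \eqref{Ly} and Step 1 yields \eqref{trade} in both cases.
\end{proof}

\begin{theorem}\label{thm-exact}
Let $N\ge2$ and $T>0$. The population \eqref{pop} is exactly controllable on $[0,T]$ if and only if {\rm(H1)}, {\rm(H3)} and {\rm(H4)} hold. In this case, $x_0$ can be steered to $\iota\xi$ with $\|u\|\le\cC(|x_0|+\|\xi\|)$, where $\cC$ does not depend on $N$.
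\end{theorem}

\begin{proof}
{\bf Step 1: Sufficiency.}
Add the control of Lemma \ref{terminal} to the null control that Lemma \ref{null} provides for $x_0-a_\xi$. The bound follows from \eqref{equiv}.

{\bf Step 2: Necessity of (H1).}
Fix $N\ge2$ and suppose that the population is exactly controllable. In this step and the next, constants may depend on $N$. Every target of norm one is reached from $0$ with $\|u\|+\sup_t\|x(t)\|\le\cC$.

Suppose that $q^\top\h D=0$ or $q^\top D=0$ for a unit vector $q$. In the first case, let $\theta=1$ and $\sigma_i=1$. In the second, let $\theta=\operatorname{sgn}W(T/2)$, and let $\sigma$ be the centered part of $\iota\theta$. In both cases, $\mathbf D^\top(\sigma q)=0$. For $h<T/2$, steer $0$ to the copies of
\[
\xi=h^{-1/2}\theta\,\big(W(T)-W(T-h)\big)\,q .
\]
Put $y_i(t)=h^{-1/2}\sigma_i\big(W_i(t)-W_i(T-h)\big)q$. It\^o's formula on $[T-h,T]$ gives
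\[
\E\langle\iota\xi,y(T)\rangle_N
=\E\int_{T-h}^T\Big[\langle\mathbf Ax+\mathbf Bu,y\rangle_N+h^{-1/2}\langle\mathbf Cx,\sigma q\rangle_N\Big]\rd t=O(h^{1/2}).
\]
The left-hand side equals $1$ in the first case and $1-1/N$ in the second. Letting $h\downarrow0$ gives a contradiction.

{\bf Step 3: Necessity of (H3) and (H4).}
If (H3) fails, then \eqref{trade} gives $1\le\cC h$ for all small $h$, which is impossible. If (H4) fails, then by Lemma \ref{obs-null} some initial state cannot be steered to $0$.
\end{proof}

\section{The best terminal error}\label{sec-acc}

\subsection{Transfer of controls between the two systems}

The adjoint of $\iota$ is given by $\iota^*a=\frac1N\sum_if_i(W)$, where $f_i(W_i)=\E[a_i\,|\,W_i]$. It is a contraction and preserves adaptedness. The first lemma rests on the classical H\'ajek projection estimate and does not need (H1).

\begin{lemma}\label{proj}
Let $x$ solve \eqref{pop} with initial state $x_0\in\R^n$ and control $u$. Let $X$ solve \eqref{mf} with initial state $x_0$ and control $\iota^*u$. Then
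\[
\|X(T)-\iota^*x(T)\|\le\cC N^{-1/2}(|x_0|+\|u\|).
\]
\end{lemma}

\begin{proof}
Let $a$ be a random configuration. The variables $\E[\bar a\,|\,W_i]-\E\bar a$ are the projections of $\bar a$ on mutually orthogonal subspaces. Their squared norms therefore sum to at most $\|a\|^2$. By Jensen's inequality, $\|\iota^*\bar a-\E\bar a\|^2\le\|a\|^2/N$. Since $\E\bar a=\E\iota^*a$, this gives
\[
\big\|\iota^*(\mathbf Ha)-H\iota^*a-\Delta H\,\E\iota^*a\big\|\le|\Delta H|\,N^{-1/2}\|a\| .
\]
Moreover, $\iota^*$ commutes with time integration and maps $(\int a_i\rd W_i)_i$ to $\int\iota^*a\rd W$. Thus $(\iota^*x,\iota^*u)$ solves \eqref{mf} up to drift and diffusion terms of norm at most $\cC N^{-1/2}(|x_0|+\|u\|)$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lift}
Assume {\rm(H1)}. Let $X$ solve \eqref{mf} with initial state $x_0$ and control $u$, and let $w=(z,v)$ be the transformed control. The solution of \eqref{back} with initial state $x_0$ and control $\iota w$ is $\iota X+e$, where $e(t)$ is a constant configuration. Let $u'$ be the corresponding control of \eqref{pop}. Then
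\[
\sup_t\|e(t)\|+\|u'-\iota u\|\le\cC N^{-1/2}(|x_0|+\|u\|).
\]
If $w=0$ on $[s,T]$, then $e(T)$ is $\mathcal F^N_s$-measurable.
\end{lemma}

\begin{proof}
The two diffusion coefficients agree. Subtracting the equations shows that $e(0)=0$ and
\[
\dot e=\h Fe+\Delta F\,(\overline{\iota X}-\E X)+\Delta K\,(\overline{\iota z}-\E z)+\Delta L\,(\overline{\iota v}-\E v).
\]
Each bracket is an average of $N$ independent centered variables. This gives the estimate for $e$, and \eqref{u-w} then gives the estimate for $u'$. If $w=0$ on $[s,T]$, then $\iota X$ and $e$ solve ordinary differential equations there. The last assertion follows.
\end{proof}

\subsection{Determination of the exponent}

For $\tau>0$, let
\[
d_N(\tau)=\sup_{x_0\in\R^n,\ |x_0|\le1}\ \inf_w\|x(\tau)\|^2 ,
\]
where $x(0)=x_0$ and the energy is not restricted.

For $\varepsilon\in[0,1/2]$ and $\lambda\in\R$, a \emph{certificate} for $(\varepsilon,\lambda)$ consists of positive definite symmetric forms $\Pi$ on $V$ and $\h\Pi$ on $\R^n$, together with linear maps
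\[
(G,H):V\to V\times\R^r,\qquad (\h G,\h H):\R^n\to V\times\R^r .
\]
With $\Lambda=(1-\varepsilon)\Pi+\varepsilon\h\Pi$ on $V$, these must satisfy
\begin{equation}\label{cert}
\begin{aligned}
2\Pi\big(a,(F+KG+LH)a\big)+\Lambda(Ga,Ga)+\lambda\Pi(a,a)&<0,&&a\in V\setminus\{0\},\\
2\h\Pi\big(a,(\h F+\h K\h G+\h L\h H)a\big)+\Lambda(\h Ga,\h Ga)+\lambda\h\Pi(a,a)&<0,&&a\in\R^n\setminus\{0\}.
\end{aligned}
\end{equation}
Let $\omega(\varepsilon)\in(-\infty,\infty]$ be the supremum of those $\lambda$ for which a certificate exists.

We use three standard facts about semialgebraic sets; see \cite{BPR,vdD}. They are stable under real quantifiers. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,\varepsilon_0)$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a rational power of $\varepsilon$.

\begin{proposition}\label{rate}
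Suppose that {\rm(H1)} and {\rm(H2)} hold and {\rm(H4)} fails. Then
\begin{equation}\label{alpha}
\omega(\varepsilon)=c_*\varepsilon^{-\alpha}(1+o(1))\quad\text{as }\varepsilon\downarrow0,
\qquad\text{with }c_*>0\text{ and }\alpha\in\mathbb Q\cap(0,1].
\end{equation}
Moreover, for each $\tau>0$ and $\eta\in(0,1)$, the following hold for all large $N$.
\begin{enumerate}
\item[\rm(a)] There is a control, linear in $x_0\in\R^n$, such that $\|w\|\le\cC_{\tau,\eta}|x_0|$ and
\[
\|x(\tau)\|^2\le e^{-(1-\eta)c_*\tau N^\alpha}|x_0|^2 .
\]
\item[\rm(b)] $d_N(\tau)\ge e^{-(1+\eta)c_*\tau N^\alpha}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a control \emph{restricted} if all $z_i$ take values in $V$. Such controls preserve the space $\mathcal X=\{a:\wt a_i\in V\text{ for all }i\}$. Let $D_N(\tau)$ be the supremum, over $a\in\mathcal X$ with $|a|_N\le1$, of the infimum of $\|x(\tau)\|^2$ over restricted controls from $a$.

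{\bf Step 1: A certificate gives decay.}
Let $N\ge2$, and take a certificate for $(1/N,\lambda)$. Put
\begin{equation}\label{lyap}
\mathcal Q(x)=\frac1N\sum_i\Pi(\wt x_i,\wt x_i)+\h\Pi(\bar x,\bar x),\qquad
z_i=G\wt x_i+\h G\bar x,\quad v_i=H\wt x_i+\h H\bar x .
\end{equation}
The second-order term in It\^o's formula for $\mathcal Q(x)$ is
\[
\frac1N\sum_j\Big[\Big(1-\frac1N\Big)\Pi(z_j,z_j)+\frac1N\h\Pi(z_j,z_j)\Big]
=\frac1N\sum_j\Lambda(\wt z_j,\wt z_j)+\Lambda(\bar z,\bar z).
\]
Hence \eqref{cert} implies
\begin{equation}\label{decay}
\E\mathcal Q(x(t))\le e^{-\lambda t}\,\E\mathcal Q(x(0)).
\end{equation}
Comparing this with Lemma \ref{obs-null} as $t\to\infty$, we find $\omega(1/N)\le\cC N$.

{\bf Step 2: Decay gives a certificate.}
We claim that
\begin{equation}\label{DN}
D_N(\tau)\ge e^{-\omega(1/N)\tau}.
\end{equation}
Suppose that $D_N(\tau)<e^{-\lambda\tau}$. By Remark \ref{linear}, a linear restricted control multiplies $\|x\|^2$ by a factor smaller than $e^{-\lambda\tau}$ in time $\tau$. Repeating it shows that the values
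\[
\mathcal Q_t(a)=\inf_{w\text{ restricted}}\E\int_0^te^{\lambda s}\big(|x|_N^2+|w|_N^2\big)\rd s,\qquad a\in\mathcal X,
\]
are bounded in $t$. These quadratic forms increase with $t$ and solve the autonomous Riccati equation of a regular linear-quadratic problem. They therefore converge to a positive definite equilibrium $\mathcal Q$. That is,
\[
\min_w\big\{\mathcal G^w\mathcal Q(a)+\lambda\mathcal Q(a)+|a|_N^2+|w|_N^2\big\}=0,
\]
where $\mathcal G^w$ is the generator of \eqref{back} and the minimum is over restricted values.

The form $\mathcal Q$ is invariant under permutations of the particles. The unique minimizer is linear in $a$ and commutes with these permutations. Hence both have the form \eqref{lyap}. Test the last equation with $a=(b,-b,0,\dots,0)$, $b\in V$, and with constant $a$. This gives \eqref{cert} for $(1/N,\lambda)$. Thus $\lambda\le\omega(1/N)$, which proves \eqref{DN}.

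{\bf Step 3: Proof of \eqref{alpha}.}
Fix $\lambda$. Apply Lemma \ref{null} with $N=1$ and with the hatted matrices replaced by the unhatted ones. It shows that the system $\mathrm dx=(Fx+Kz+Lv)\rd t+z\rd W$ on $V$ is null controllable with $z\in V$. The Riccati argument of Step 2, applied to this system, gives $\Pi,G,H$ satisfying the first line of \eqref{cert} for $\varepsilon=0$.

By (H2) and pole placement, there are $\h G,\h H,\h\Pi$ satisfying the second line without the term $\Lambda$. For $\varepsilon=0$, this term does not involve $\h\Pi$. It is absorbed when $\h\Pi$ is multiplied by a large number. We obtain a certificate for $(0,\lambda)$, which remains valid for small $\varepsilon$. Thus $\omega(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.

The set $\{\omega=\infty\}$ is semialgebraic and contains no point $1/N$. Hence $\omega$ is finite and semialgebraic on some interval $(0,\varepsilon_0)$. This proves \eqref{alpha} with a rational $\alpha>0$. Step 1 gives $\alpha\le1$.

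{\bf Step 4: Proof of (a).}
For small $\varepsilon$, select a certificate for $\lambda=(1-\eta/4)\omega(\varepsilon)$ that is semialgebraic in $\varepsilon$. Its entries, and those of $\Pi^{-1}$ and $\h\Pi^{-1}$, are bounded by a power of $1/\varepsilon$. By \eqref{decay}, there is an integer $k\ge1$ such that, for large $N$, the feedback \eqref{lyap} satisfies
\begin{equation}\label{fast}
\|x(t)\|^2+\|w(t)\|^2\le N^ke^{-\lambda t}\|x(0)\|^2 .
\end{equation}

Divide $[0,\eta\tau/4]$ into $k$ equal intervals. By Proposition \ref{known}, system \eqref{mf} has a linear null control on an interval of this length. By Lemma \ref{lift}, its copies take a constant configuration $a$ to a random constant configuration of squared norm at most $\cC N^{-1}|a|^2$, with energy at most $\cC|a|^2$. Use this control on each of the $k$ intervals. The total energy is at most $\cC_{\tau,\eta}|x_0|^2$, and
\[
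\|x(\eta\tau/4)\|^2\le\cC_{\tau,\eta}N^{-k}|x_0|^2 .
\]
Then switch to the feedback. By \eqref{fast}, the additional energy is at most $\cC_{\tau,\eta}|x_0|^2$, and
\[
\|x(\tau)\|^2\le\cC_{\tau,\eta}\,e^{-(1-\eta/4)^2\omega(1/N)\tau}|x_0|^2 .
\]
Since $(1-\eta/4)^2>1-\eta$, assertion (a) follows from \eqref{alpha}.

{\bf Step 5: Proof of (b).}
We first show that, from a constant configuration, restricting the controls changes the best error by at most a constant factor. Let $\pi$ be the orthogonal projection onto $V^\perp$, and let $p_i=\pi\wt x_i$. We have $\pi F=\pi F\pi$, $\pi K=\pi K\pi$ and $\pi L=0$. Hence, for any control,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|p(t)\|^2
&=2\E\langle p,Fp+K\pi\wt z\rangle_N+\Big(1-\frac1N\Big)\|\pi z(t)\|^2\\
&\ge-\cC\|p(t)\|^2+\frac14\|\pi z(t)\|^2 .
\end{align*}
Integration gives $\|\pi z\|\le\cC\|p(\tau)\|\le\cC\|x(\tau)\|$. Replacing $z$ by $z-\pi z$ therefore multiplies $\|x(\tau)\|$ by at most $\cC$.

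Next, let $a\in\mathcal X$ and $s>0$. In the system whose hatted matrices are replaced by the unhatted ones, Lemma \ref{null} steers $\wt a$ to $0$ in time $s$. The equation for $\wt x$ does not contain the hatted matrices. In the true system, the same restricted control thus takes $a$ to a random constant configuration of norm at most $\cC_s|a|_N$.

Combining these two facts with Remark \ref{linear}, we get $D_N(\tau+s)\le\cC_{\tau,s}\,d_N(\tau)$. Take $s=\eta\tau/2$. Then \eqref{DN} and \eqref{alpha} give (b).
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm-acc}
If \eqref{mf} is not exactly controllable on $[0,T]$, then $\liminf_Ne_N(M)>0$ for every $M$. If it is exactly controllable, then exactly one of the following cases occurs.
\begin{enumerate}
\item[\rm(i)] {\rm(H3)} fails. For all sufficiently large $M$ and all $N\ge2$,
\[
c_MN^{-5}\le e_N(M)\le\cC N^{-1}.
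\]
\item[\rm(ii)] {\rm(H3)} holds and {\rm(H4)} fails. Let $c_*$ and $\alpha$ be given by \eqref{alpha}. For each $\eta\in(0,1)$ there is $M_\eta$ such that, for $M\ge M_\eta$ and all large $N$,
\[
e^{-(1+\eta)c_*TN^\alpha}\le e_N(M)\le e^{-(1-\eta)c_*TN^\alpha}.
\]
\item[\rm(iii)] {\rm(H3)} and {\rm(H4)} hold. For all sufficiently large $M$ and all $N\ge2$, $e_N(M)=0$.
\end{enumerate}
The lower bounds in {\rm(i)} and {\rm(ii)} hold for every $M$.
\end{theorem}

\begin{proof}
Suppose that $e_N(M)\to0$ along a subsequence, and fix $(x_0,\xi)$ in the unit ball. By Lemma \ref{proj}, there is a bounded sequence of controls for \eqref{mf} whose terminal states tend to $\xi$. Any weak limit point steers $x_0$ to $\xi$. This proves the first assertion.

Now let \eqref{mf} be exactly controllable, so that (H1) and (H2) hold. The upper bound in (i) follows by applying Lemma \ref{lift} to $u^*$. For the lower bound, take $x_0=0$. By \eqref{equiv}, $\|w\|^2\le\cC M$. Use \eqref{trade} with $h=c(1+M)^{-1}N^{-2}$, where $c$ is so small that the first term on the right is at most $1/2$.

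The lower bound in (ii) is Proposition \ref{rate}(b), with $\xi=0$. For the upper bound, add the control of Lemma \ref{terminal} to the control of Proposition \ref{rate}(a) for $x_0-a_\xi$, with $\eta/2$ in place of $\eta$. Case (iii) is Theorem \ref{thm-exact}.
\end{proof}

\section{Convergence of the minimal norm controls}\label{sec-conv}

\begin{theorem}\label{thm-conv}
Let \eqref{mf} be exactly controllable on $[0,T]$, and let $\delta_N\ge0$ tend to $0$.
\begin{enumerate}
\item[\rm(i)] If $N\delta_N\to\infty$, then $(\delta_N)$ is consistent. If {\rm(H3)} fails, every consistent sequence satisfies $\liminf_NN^5\delta_N>0$.
\item[\rm(ii)] If {\rm(H3)} holds and {\rm(H4)} fails, then $(\delta_N)$ is consistent if and only if
\[
\log(1/\delta_N)=o(N^\alpha).
\]
\item[\rm(iii)] If {\rm(H3)} and {\rm(H4)} hold, then $(\delta_N)$ is consistent. This includes $\delta_N\equiv0$.
\end{enumerate}
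\end{theorem}

\begin{proof}
{\bf Step 1: An energy bound suffices.}
Fix $(x_0,\xi)$. Suppose that the minimizers $u^N$ exist for large $N$ and that
\begin{equation}\label{limsup}
\limsup_N\|u^N\|\le\|u^*\| .
\end{equation}
By Lemma \ref{proj}, every weak limit point of $\iota^*u^N$ steers $x_0$ to $\xi$ in \eqref{mf}. Its norm is at most $\|u^*\|$, so it equals $u^*$. Consequently,
\[
\|u^N-\iota u^*\|^2=\|u^N\|^2-2\E\int_0^T\langle\iota^*u^N,u^*\rangle\rd t+\|u^*\|^2\longrightarrow0 .
\]
If $N\delta_N\to\infty$, then Lemma \ref{lift}, applied to $u^*$, gives both feasibility and \eqref{limsup}.

{\bf Step 2: Sufficiency in (ii) and (iii).}
Let $w^*$ be the transformed control corresponding to $u^*$. For $s\in(0,T)$, put $w^s=w^*\mathbf 1_{[0,T-s]}$. Let $u^s$ and $\xi^s$ be the corresponding control and terminal state of \eqref{mf}, starting from $x_0$. Then $u^s\to u^*$ and $\xi^s\to\xi$ as $s\downarrow0$. We add three population controls.

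The first is $\iota w^s$. By Lemma \ref{lift}, it steers $x_0$ to $\iota\xi^s+e(T)$. The constant configuration $e(T)$ is $\mathcal F^N_{T-s}$-measurable and has norm $O(N^{-1/2})$.

The second acts on $[T-s,T]$ and cancels $e(T)$. It is the control for the initial state $e^{-s\h F}e(T)$ given by Lemma \ref{null} in case (iii), and by Proposition \ref{rate}(a), with $\eta=1/2$, in case (ii). For fixed $s$, its norm is $O(N^{-1/2})$.

The third steers $0$ towards $\iota(\xi-\xi^s)$. It is given by Theorem \ref{thm-acc}(iii), or by Theorem \ref{thm-acc}(ii) with $\eta=1/2$. Its norm is at most $\cC\|\xi-\xi^s\|$, with $\cC$ independent of $s$.

The mean-square error of the sum is zero in case (iii). In case (ii), it is $O(e^{-c_*sN^\alpha/2})$, which is at most $\delta_N$ for large $N$ when $\log(1/\delta_N)=o(N^\alpha)$. Thus the problem is feasible for large $N$, and
\[
\limsup_N\|u^N\|\le\|u^s\|+\cC\|\xi-\xi^s\| .
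\]
Letting $s\downarrow0$ gives \eqref{limsup}.

{\bf Step 3: Necessity in (ii).}
Suppose that $(\delta_N)$ is consistent and that $\delta_N\le e^{-\theta N^\alpha}$ along a subsequence, with $\theta>0$. Choose $s\in(0,T)$ with $2c_*s<\theta$. For any configuration $a$, let $q_N(a)$ be the infimum of $\|x(s)\|^2$ over all controls from $a$. This is a nonnegative quadratic form that is invariant under permutations. Averaging over permutations gives $q_N(\bar a)\le q_N(a)$.

Take $\xi=0$, let $x^N$ be the optimal population state from $x_0$, and put $m_N(x_0)=\E\bar x^N(T-s)$. By Jensen's inequality and conditioning on $\mathcal F^N_{T-s}$,
\[
q_N\big(m_N(x_0)\big)\le\E\,q_N\big(x^N(T-s)\big)\le\|x^N(T)\|^2\le\delta_N .
\]
The function $\E\bar x^N$ solves $\dot m=\h Am+\h B\,\E\bar u^N$. Consistency therefore implies $m_N(x_0)\to\E x^*(T-s)$.

Let $x_0$ run through a basis of $\R^n$. By Proposition \ref{known}, the vectors $m_N(x_0)$ converge to a basis. Since $\sqrt{q_N}$ is a seminorm, we obtain $d_N(s)\le\cC\delta_N$ for large $N$. On the other hand, Proposition \ref{rate}(b) gives $d_N(s)\ge e^{-2c_*sN^\alpha}$. This contradicts the choice of $s$.

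{\bf Step 4: Necessity in (i).}
Let $\mathcal Z_k$ be the set of pairs $(x_0,\xi)$ for which (NP)$_{N,\delta_N}$ has a feasible control with $\|u\|^2\le k$, for every $N\ge k$. This set is convex and symmetric. It is closed, by weak compactness of bounded sets of controls. If $(\delta_N)$ is consistent, the sets $\mathcal Z_k$ cover the space of data. By Baire's theorem, one of them contains a ball of some radius $\rho>0$ about $0$. Hence $e_N(k/\rho^2)\le\delta_N/\rho^2$ for $N\ge k$. If (H3) fails, Theorem \ref{thm-acc}(i) now gives $\delta_N\ge cN^{-5}$ for large $N$.
\end{proof}

Case (iii) contains every exactly controllable system without interaction. The following examples illustrate the other two cases.

\begin{example}\label{ex-agw}
Consider the data of \cite[Example 4.12]{AGW}. They are $n=1$, $T=1$, $x_0=0$, $\xi=1$ and
\[
A=-\tfrac12,\quad C=1,\quad \h A=\h C=0,\quad B=(1,-1),\quad \h B=D=\h D=(0,1).
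\]
Here $L=1$, $\h L=0$, $\h K=1$ and $\h F=0$. Thus (H1)--(H3) hold and $\h R=\{0\}$. The average satisfies
\[
\mathrm d\bar x=\frac1N\sum_iz_i\,(\mathrm dt+\mathrm dW_i).
\]
With $y=\exp(-\sum_iW_i(1)-N/2)$, every control therefore gives $\E[y(1-\bar x(1))]=1$. Hence $\|x(1)-1\|^2\ge e^{-N}$, and no finite population reaches the target. The mechanism is that of asymptotic arbitrage in large markets \cite{KK}: each finite system has an equivalent martingale measure, but these measures degenerate as $N\to\infty$.

The first line of \eqref{cert} can be met for any $\Pi>0$ by the choice of $H$. Letting $\Pi\downarrow0$ in the second gives $\omega(\varepsilon)=\max_{g\in\R}(-2g-\varepsilon g^2)=1/\varepsilon$. So $\alpha=c_*=1$, and a sequence of tolerances is consistent exactly when it tends to zero subexponentially.
\end{example}

\begin{example}
Every rational $\alpha\in(0,1]$ occurs in case (ii). Choose integers $k\ge1$ and $l\ge0$ with $\alpha=k/(k+2l)$. Let $n=k+l$, let $f_1,\dots,f_n$ be the standard basis, and put $f_{n+1}=f_1$. Define
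\[
\h Kf_j=f_{j+1},\quad\h Ff_j=0\quad(j\le k),\qquad\qquad
\h Kf_j=0,\quad\h Ff_j=f_{j+1}\quad(j>k).
\]
Take $m=2n$, $A=C=\h C=0$, $\h A=\h F$, $D=\h D=(I,0)$, $B=(0,I)$ and $\h B=(\h K,0)$. Then $F=K=\h L=0$ and $L=I$. Conditions (H1)--(H3) hold, and $\h R=\{0\}$.

As before, $\Pi$ can be taken arbitrarily small. Hence $\omega(\varepsilon)$ equals the supremum $\omega_0(\varepsilon)$ defined by the second line of \eqref{cert} alone, with $\Lambda=\varepsilon\h\Pi$. The latter makes sense for all $\varepsilon>0$. For each $s>0$ there is an invertible diagonal matrix $\Theta$ with
\[
\Theta\h F\Theta^{-1}=s\h F,\qquad \Theta\h K\Theta^{-1}=s^{-l/k}\h K,
\]
because these factors have product one around the cycle. Change coordinates by $\Theta$, replace $\h G$ by $s^{-1-l/k}\Theta\h G\Theta^{-1}$, and divide the inequality by $s$. This gives
\[
\omega_0(\varepsilon)=s\,\omega_0\big(\varepsilon s^{1+2l/k}\big).
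\]
Thus $\omega(\varepsilon)=\omega_0(1)\,\varepsilon^{-k/(k+2l)}$, and Proposition \ref{rate} shows that $0<\omega_0(1)<\infty$.
\end{example}

\begin{example}
Let $n=2$, and consider the system with controls $v,z^1,z^2$ given by
\[
\mathrm dx^1=v\rd t+z^1\rd W,\qquad \mathrm dx^2=(x^1+\E z^1)\rd t+z^2\rd W .
\]
Conditions (H1), (H2) and (H4) hold. Condition (H3) fails, since $S$ is the first coordinate axis and $\Ran\Delta K$ is the second. Every finite population can be steered to $0$ with energy bounded in $N$. Nevertheless, no population with $N\ge2$ is exactly controllable, and the best error under a large fixed budget decays only polynomially.
\end{example}

\begin{remark}
When (H3) fails, the bounds in Theorems \ref{thm-acc}(i) and \ref{thm-conv}(i) do not match. We do not know whether $\log e_N(M)/\log N$ always converges in this case. The upper bounds in the other two cases use controls that observe the whole population, and we make no claim for controls $u_i$ that observe only $W_i$.
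\end{remark}

\end{document}
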